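# Linear relaxation time for nearest neighbor interchanges on rooted phylogenetic trees under the Yule prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard birth–death and coalescent priors induce the Yule distribution on rooted binary trees with $n$ labeled leaves. We study two Metropolis chains with this stationary distribution. The nearest neighbor interchange (NNI) chain has relaxation time of order $n$. It mixes in order $n\log n$ steps from all starting trees outside a set of vanishing Yule probability, and in $O(n\log^2 n)$ steps from every starting tree. The subtree prune and regraft (SPR) chain, with uniformly chosen pruning and regrafting edges, has relaxation time between orders $n^2/\log n$ and $n^2$. For this target the local move is therefore faster than the global move by a factor of $n$, up to logarithms.

*Keywords:* Markov chains; Phylogenetic trees; Yule distribution; Relaxation time; Mixing time

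## 1. Introduction

The ancestry of $n$ species is usually summarized by a rooted binary tree whose leaves are the species. Bayesian inference of this tree relies on Markov chains that modify it one rearrangement at a time. Two rearrangements are standard. A nearest neighbor interchange (NNI) exchanges two adjacent subtrees, while a subtree prune and regraft (SPR) move can carry a subtree anywhere. One would like to know how many steps each chain needs, and which move is the more efficient.

Most rigorous answers concern the uniform distribution on trees. Aldous (2000) introduced a chain that relocates one leaf at a time. Schweinsberg (2002) showed that its relaxation time has order $n^2$, and Féray and Teyssier (2026) proved the same for its mixing time. The planar analogue of the NNI chain is the flip walk on triangulations of a polygon. Molloy et al. (1999) showed that it needs at least order $n^{3/2}$ steps, and Alev et al. (2026) gave an upper bound of $n^{5/2}$ times a power of $\log n$. For rooted labeled trees, Spade et al. (2014) bounded the relaxation time by $O(n^{5/2})$ for SPR and by $O(n^4)$ for NNI. These bounds fit the intuition that local moves are slow.

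Rooted analyses, however, commonly use a birth–death or coalescent prior. For leaves sampled at one time, the standard versions of these priors all give the topology the *Yule distribution* (Aldous, 1996; Lambert and Stadler, 2013), which is far from uniform. Simper and Palacios (2022) studied a local chain on ranked coalescent trees and placed its mixing time between orders $n^3$ and $n^4$. For posterior distributions, Mossel and Vigoda (2006) and Štefankovič and Vigoda (2011) proved slow and fast convergence, respectively, in regimes where long sequences overwhelm the prior. We know of no earlier determination of the rate of the NNI or SPR chain under the Yule distribution itself.

Here we apply the Metropolis rule to the two proposals of Spade et al. (2014), with the Yule distribution as the target and no sequence data. We prove that the NNI chain has relaxation time of order exactly $n$ (Theorem 1). Thus a bounded number of updates per node suffices to decorrelate every function of the tree. The chain mixes in $O(n\log n)$ steps from a Yule-typical tree and in $O(n\log^2 n)$ steps from any tree (Theorem 2). No chain making one interchange per step can improve on order $n\log n$. In contrast, the relaxation time of the SPR chain lies between orders $n^2/\log n$ and $n^2$ (Theorem 3).

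## 2. Background and notation

Let $\mathsf T_n$, $n\ge4$, be the set of rooted binary trees with leaves labeled by $[n]=\{1,\dots,n\}$. The *cluster* of a node $v$ is the set of leaves below it, and its *size* $n_v$ is the number of these leaves. The *shape* of a tree is obtained by erasing its labels. The letters $c,C$ denote positive absolute constants that may change from line to line. The Yule distribution is
$$\pi(x)=\frac{2^{n-1}}{n!}\prod_{v\text{ internal}}\frac1{n_v-1},\qquad x\in\mathsf T_n. \tag{1}$$

We use three standard constructions of a Yule tree on a set $S$ of $m$ labels. They give the same law on *ordered* trees, in which each internal node has a left and a right child. Given the unordered tree, these orientations are independent and fair.

**(Y1)** Choose $a$ uniformly from $\{1,\dots,m-1\}$. Send a uniform $a$-subset of $S$ to the left and the rest to the right. Repeat independently in both parts.

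**(Y2)** List the labels in uniform random order, and give the $m-1$ gaps between them independent uniform priorities $U_j\in(0,1)$. Split the list at the gap of smallest priority, and repeat in both parts.

**(Y3)** Take independent uniform points $\xi_i$, $i\in S$, and independent uniform cuts $p_1,p_2,\dots$ in $I_\varnothing=(0,1)$. For each binary word $w$, the first cut inside the open interval $I_w$ divides it into $I_{w0}$ and $I_{w1}$. The clusters are the nonempty sets $\{i:\xi_i\in I_w\}$.

By (1), given that $S$ is a cluster and given the tree outside it, the subtree on $S$ is a Yule tree. We call this the *branching property*. By (Y3), the tree induced on a fixed subset of the labels is also a Yule tree.

In (Y2), a block of $j<m$ consecutive labels is a cluster with probability $2/(j(j+1))$, or $1/j$ if the block is at an end of the list. Hence, for $j<m$ and $g\ge1$,
$$\mathbb E\,\#\{v:n_v=j\}=\frac{2m}{j(j+1)},\qquad \mathbb E\,\#\{v:n_v\ge g\}\le\frac{2m}{g}. \tag{2}$$

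An NNI proposal picks a uniform non-root internal node, called the *target*, and a uniform child of the target. With probability $1/2$ it exchanges that child with the sibling of the target, and otherwise it does nothing. We write $x\sim y$ if two trees differ by one such interchange. The interchange *takes place at* the parent of the target, whose cluster and ancestors are the same in both trees.

An SPR proposal deletes one of the $2n-2$ edges uniformly at random and suppresses its upper endpoint, leaving a forest $F$ of two rooted trees. We then say that the tree *yields* $F$. The proposal next picks one of the $2n-2$ nodes of $F$ uniformly, and attaches the other tree of $F$ just above that node.

In both cases a proposed move from $x$ to $y$ is accepted with probability $\min\{1,\pi(y)/\pi(x)\}$. Let $\mathbf P_N$ and $\mathbf P_S$ be the resulting transition matrices.

**Lemma 1.** *Both chains are reversible with respect to $\pi$, and the following hold.*

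*(i) $\mathbf P_N(x,x)\ge1/2$, and $\pi(x)\mathbf P_N(x,y)=\min\{\pi(x),\pi(y)\}/(4(n-2))$ if $x\sim y$.*

*(ii) If $x\ne y$ and exactly $M$ forests are yielded by both, then $\pi(x)\mathbf P_S(x,y)=q(x,y)\min\{\pi(x),\pi(y)\}$, where $M\le(2n-2)^2q(x,y)\le4M$.*

Part (i) is immediate. For part (ii), the number of deletions turning $x$ into $F$ equals the number of attachments turning $F$ into $x$. This number is $2$ if $x$ joins the two roots of $F$, and is at most $1$ otherwise.

For a chain $\mathbf P$ reversible with respect to $\pi$, the Dirichlet form and the relaxation time are
$$\mathcal E(f)=\frac12\sum_{x,y}\pi(x)\mathbf P(x,y)(f(x)-f(y))^2,\qquad \tau_{\rm rel}(\mathbf P)=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}_\pi f}{\mathcal E(f)}.$$
We write $\mathcal E_N$ and $\mathcal E_S$ for the two Dirichlet forms. By Lemma 1,
$$\mathcal E_N(f)=\frac{D(f)}{4(n-2)},\qquad D(f):=\sum_{\{x,y\}:\,x\sim y}\min\{\pi(x),\pi(y)\}(f(x)-f(y))^2 .$$
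Total variation distance is denoted by $\|\cdot\|_{TV}$.

## 3. Relaxation time of the NNI chain

**Theorem 1.** *For the NNI chain with the Yule stationary distribution,*
$$cn\le\tau_{\rm rel}(\mathbf P_N)\le Cn .$$

The upper bound says that $\operatorname{Var}_\pi f\le CD(f)$. We reveal the tree from the root down, learning at each node first the sizes of the two parts and then their labels. Section 3.1 controls the variance due to sizes, and Section 3.2 the variance due to labels.

### 3.1. Resampling the sizes

Mark an internal node $v$ of $x$, and let $A,B$ be the subtrees at its children. One *drop step* is defined as follows.

- With probability $1/(n_v-1)$, stop.
- With probability $(|A|-1)/(n_v-1)$, write $A=(A',A'')$ with its two parts in random order. Replace $((A',A''),B)$ by $(A',(A'',B))$, and move the mark to the node $(A'',B)$.
- With probability $(|B|-1)/(n_v-1)$, do the same with $A$ and $B$ exchanged.

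Repeat until stopping, and call the resulting tree $x^{\downarrow v}$. This is an unordered version of the push-down operation of Martínez and Roura (1998) for search trees. Set
$$W(f)=\sum_x\pi(x)\sum_{v\text{ internal}}\mathbb E\big(f(x)-f(x^{\downarrow v})\big)^2 .$$

**Lemma 2.** *(i) If a tree is generated by (Y1) with the first value of $a$ fixed, then a drop from its root produces a Yule tree.*

*(ii) Suppose $f$ depends only on the shape, and regard it as a function $F(U)$ of the priorities in (Y2). Let $U^j$ be $U$ with its $j$th coordinate resampled. Then*
$$\sum_j\mathbb E\big(F(U)-F(U^j)\big)^2\le2W(f).$$

*Proof.* In (Y2), let $v$ be the node created at gap $j$, with left and right subtrees $A,B$. Condition on the set of gaps inside its cluster, on all priorities outside this set, and on $U_j$. The other priorities inside the cluster are then independent and uniform on $(U_j,1)$. Replace $U_j$ by an independent uniform value in $(U_j,1)$. The tree outside the cluster is unchanged. The priorities inside it become exchangeable, so the new subtree is a Yule tree.

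We check that this replacement performs a drop. Condition also on the relative order of the priorities within $A$ and within $B$. These two ordered lists and the new priority of $j$ are interleaved uniformly. The smallest priority therefore belongs to $j$, $A$ or $B$ with the three probabilities above. If it belongs to $A=(A',A'')$, written from left to right, then the new left subtree is $A'$. The new right subtree is built from $A''$, $j$ and $B$, whose priorities are again interleaved uniformly. The case of $B$ is symmetric. The orientations at the nodes below $v$ are independent and fair, so the process is a drop. This proves (i).

For (ii), symmetry shows that each expectation is twice the contribution from the event that the new value exceeds $U_j$. Given $U$ and this event, the new value is uniform on $(U_j,1)$. Bound the conditional probability of the event by $1$ and sum over $j$. $\square$

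Drops may be long. They overload an interchange when the marked node has many ancestors of nearly its own size. The next proof reroutes such drops through more probable trees.

**Lemma 3.** *For every $f:\mathsf T_n\to\mathbb R$, we have $W(f)\le CD(f)$.*

*Proof.* Give each pair $(x,v)$, with $v$ internal, the mass $\mu(x,v)=\pi(x)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $Q$ be the substochastic kernel of a drop step that does not stop. Define nonnegative functions $\Delta$ and $\delta$ by
$$\Delta(x,v)^2=\mathbb E\big(f(x)-f(x^{\downarrow v})\big)^2,\qquad \delta(x,v)^2=\sum_{(y,u)}Q\big((x,v),(y,u)\big)(f(x)-f(y))^2 .$$
Then $W(f)=\|\Delta\|^2$. If a step leads from $(x,v)$ to $(y,u)$, then (1) gives
$$\pi(x)\,Q\big((x,v),(y,u)\big)=\pi(y)\,\frac{n_u-1}{2(n_v-1)}\le\frac12\min\{\pi(x),\pi(y)\}. \tag{3}$$
An ordered pair $(x,y)$ determines the step, so $\|\delta\|^2\le D(f)$.

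If $u$ is not the root, exactly two steps lead to $(y,u)$, since either child of $u$ can play the role of $A''$. In both, $v$ has the same cluster and ancestors as the parent of $u$. Induction using (3) gives $\mu Q^k=\theta_k\mu$, where
$$\theta_k(y,u)=\frac{n_u-1}{n_{u_k}-1}\le1 .$$
Here $u_k$ is the $k$th ancestor of $u$, and $\theta_k=0$ if there is none. Fix $k=97$ and put $\Gamma=\{\theta_k>1/4\}$. Separating the first $k$ steps of the drop and using Minkowski's inequality, we get
$$\|\Delta\|\le k\|\delta\|+\|\theta_k^{1/2}\Delta\|\le k\sqrt{D(f)}+\tfrac12\|\Delta\|+\|\Delta\mathbf 1_\Gamma\|. \tag{4}$$

Let $(x,v)\in\Gamma$. Let $B_1,\dots,B_k$ be the subtrees hanging off the ancestors $v_1,\dots,v_k$, so that
$$|B_1|+\dots+|B_k|<3(n_v-1). \tag{5}$$
For $1\le i<k$, let $\psi_ix$ be obtained by the interchange that makes $B_i$ and $B_{i+1}$ siblings. Then
$$\frac{\pi(x)}{\pi(\psi_ix)}=\frac{|B_i|+|B_{i+1}|-1}{n_{v_i}-1}\le\frac{|B_i|+|B_{i+1}|}{n_v-1}\le3. \tag{6}$$
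This interchange acts outside the cluster of $v$, so it commutes with the drop. Therefore
$$\Delta(x,v)\le|f(x)-f(\psi_ix)|+\Delta(\psi_ix,v)+\Big[\mathbb E\big(f(x^{\downarrow v})-f(\psi_ix^{\downarrow v})\big)^2\Big]^{1/2}. \tag{7}$$
We take the $L^2$ norm of each term, with $(x,v)$ weighted by $\mu\mathbf 1_\Gamma$ and $i$ uniform on $\{1,\dots,k-1\}$.

The pair $(x,\psi_ix)$ determines $v_i$, and so arises from at most $2^k$ choices of $(v,i)$. By (6), the first term has norm at most $C\sqrt{D(f)}$.

The third term has the same norm as the first. Indeed, membership in $\Gamma$ depends only on the cluster of $v$ and the tree outside it. Given these, the subtree on the cluster is Yule before the drop by the branching property, and after it by Lemma 2(i).

For the second term, fix $(y,v)$, and let $t_i$ be the size of the subtree hanging off the $i$th ancestor of $v$ in $y$. For each $i$, at most two trees $x$ satisfy $\psi_ix=y$. By (6), each has $\pi(x)\le\pi(y)t_i/(n_v-1)$. If $(x,v)\in\Gamma$ for at least one such $x$ and $i$, then (5) gives $t_1+\dots+t_{k-1}<3(n_v-1)$. The squared norm of the second term is thus at most
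$$\frac{6}{k-1}\|\Delta\|^2=\frac1{16}\|\Delta\|^2.$$

It follows that $\|\Delta\mathbf 1_\Gamma\|\le C\sqrt{D(f)}+\frac14\|\Delta\|$. Substituting this into (4) proves the lemma. $\square$

### 3.2. Resampling the labels

Generate an ordered Yule tree $T$ on a set $S$ by (Y1), and address its nodes by binary words. Let $S_w$ be the cluster at $w$, taken to be empty if there is no such node. The *split at $w$* is the pair $(S_{w0},S_{w1})$. Order the words lexicographically, with prefixes first, and let $\mathcal F_w$ be generated by the splits at words before $w$.

For a function $h$ of the unordered tree, put
$$V_w^{\rm size}(h)=\mathbb E\Big(\mathbb E\big[h\,\big|\,\mathcal F_w,|S_{w0}|\big]-\mathbb E\big[h\,\big|\,\mathcal F_w\big]\Big)^2,$$
$$V_w^{\rm lab}(h)=\mathbb E\Big(\mathbb E\big[h\,\big|\,\mathcal F_w,S_{w0}\big]-\mathbb E\big[h\,\big|\,\mathcal F_w,|S_{w0}|\big]\Big)^2,$$
and $V_w=V_w^{\rm size}+V_w^{\rm lab}$. Martingale increments are orthogonal, so $\operatorname{Var}h=\sum_wV_w(h)$. Let $D_K(h)$ be the part of $D(h)$, for trees on $S$, that comes from interchanges taking place at depth less than $K$.

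The following local estimate will be summed over all nodes. The use of blocks of bounded depth for this purpose is modeled on work on spin systems, such as Martinelli et al. (2004).

**Lemma 4.** *There are absolute constants $K,L,C$ such that, for every $S$ with $|S|\ge2$ and every $h$,*
$$V^{\rm lab}_\varnothing(h)\le CD_K(h)+\frac1{2L}\sum_{|u|<L}V_u(h).$$

*Proof.* Assume $\mathbb Eh=0$ and put $m=|S|$. Let $K$ be a large integer, to be fixed at the end, and let $L=\lceil4\log_2K\rceil+1$. In this proof only the constants written $C_K$ depend on $K$, and $\|\cdot\|$ is the $L^2$ norm of a random variable. Define
$$g(A)=\mathbb E[h\mid S_0=A]-\mathbb E\big[h\,\big|\,|S_0|=|A|\big]$$
for $\varnothing\ne A\ne S$, and $g(\varnothing)=g(S)=0$. The average of $g$ over the subsets of any given size is zero.

Now generate $T$ by (Y3), and let $Z=g(\{i:\xi_i<p_1\})$. The first cut separates the points with probability $(m-1)/(m+1)$. Given this event, $T$ is a Yule tree whose root split is made by $p_1$. Hence
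$$\mathbb E[Zh(T)]=\|Z\|^2=\frac{m-1}{m+1}V_\varnothing^{\rm lab}(h)\ge\frac13V_\varnothing^{\rm lab}(h). \tag{8}$$

*Step 1: boxes and arrangements.* The first $K-1$ cuts divide $(0,1)$ into $K$ *boxes*. Number them by their lengths, $\lambda_1>\dots>\lambda_K$. Let $\mathcal B$ record the length of each box, its possibly empty label set, and the subtree on that set. The *arrangement* $\alpha$ records the left-to-right order of the boxes and the order in which the $K-1$ boundaries were cut.

The spacings of uniform points are exchangeable and independent of the order in which the points arrived. Thus $\alpha$ is uniform on $K!(K-1)!$ values and independent of $\mathcal B$. Any arrangement $\beta$ defines a *top tree* whose leaves are the boxes. Inserting the subtrees and suppressing empty boxes gives a tree $T_\beta$ on $S$, and $T=T_\alpha$.

Let $G$ be the event that the top tree of $\alpha$ has height at most $L$. Condition on $p_1$ and on the number $j\le K-2$ of the other cuts that lie on a given side of it. The top tree on that side grows by repeatedly splitting a uniformly chosen leaf. The sum of $2^{\rm depth}$ over its leaves therefore has mean $\prod_{i=1}^j(1+3/i)\le K^3$. By Markov's inequality,
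$$\mathbb P(G^c\mid p_1)\le2K^32^{-L}\le1/K,\qquad\text{so}\qquad\|Z\mathbf 1_{G^c}\|^2\le\|Z\|^2/K. \tag{9}$$

Let $\bar h$ and $\bar Z$ be the averages of $h(T)$ and $Z$ over the arrangements in $G$, with $\mathcal B$ fixed. Since $\mathbb E[Z\mathbf 1_G\bar h]=\mathbb E[\bar Z\mathbf 1_Gh]$, we have
$$\mathbb E[Zh]=\mathbb E\big[Z\mathbf 1_G(h-\bar h)\big]+\mathbb E[Yh],\qquad Y:=Z\mathbf 1_{G^c}+\bar Z\mathbf 1_G. \tag{10}$$

*Step 2: the first term of (10).* Suppose that the top trees of $\beta$ and $\beta'$ differ by one interchange. Then $T_\beta$ and $T_{\beta'}$ are equal, or differ by one interchange at depth less than $K$. The law of $T_\beta$ is that of $T$ given $\alpha=\beta$, so it is at most $K!(K-1)!\,\pi$. The same is true of $T_{\beta'}$, and hence
$$\mathbb P(T_\beta=x,\,T_{\beta'}=y)\le K!(K-1)!\min\{\pi(x),\pi(y)\}.$$
Interchanges connect the finitely many trees on $K$ boxes. The triangle inequality now gives $\|h(T_\beta)-h(T_{\beta'})\|^2\le C_KD_K(h)$ for all pairs $\beta,\beta'$. Consequently,
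$$\|\mathbf 1_G(h-\bar h)\|^2\le C_KD_K(h). \tag{11}$$

*Step 3: $Y$ sees only the top of the tree.* Let $\mathcal H$ record the intervals $I_w$ with $|w|\le L$ and the indices of the cuts that made them. Let it also record which interval of level $L$ contains each point $\xi_i$ and each remaining cut. Then $\mathcal H$ determines $Z$ and $G$. On $G$ it determines the lengths and label sets of the boxes, and hence $\bar Z$. So $Y$ is $\mathcal H$-measurable.

Given $\mathcal H$, the points and remaining cuts are independent and uniform in their intervals of level $L$. Thus $T$ is conditionally an ordered Yule tree with certain splits prescribed, all at depth less than $L$. Let $h_L$ be the conditional expectation of $h$ given all splits of $T$ at depth less than $L$. It follows that $\mathbb E[h\mid\mathcal H]=\mathbb E[h_L\mid\mathcal H]$.

Reveal just these splits, in lexicographic order. Given $S_u$, the split at $u$ is independent of all earlier splits. So the increment of $h_L$ at $u$ is a conditional expectation of the increment that defines $V_u(h)$. Jensen's inequality gives
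$$|\mathbb E[Yh]|\le\|Y\|\,\|h_L\|\le\|Y\|\Big(\sum_{|u|<L}V_u(h)\Big)^{1/2}. \tag{12}$$

*Step 4: $Y$ is small.* Let $\alpha'$ be an independent uniform arrangement of the same boxes, and define $Z'$ from it. Then $\|\mathbb E[Z\mid\mathcal B]\|^2=\mathbb E[ZZ']$. Let $J$ and $J'$ be the sets of boxes to the left of the first cut in $\alpha$ and $\alpha'$, with total lengths $p=p_1$ and $p'$.

Condition on the lengths and on both arrangements. For each label, consider the two indicators that its box lies in $J$ and in $J'$. These pairs are independent over labels, and each pair has correlation
$$r=\frac{\sum_{b\in J'}\lambda_b(\mathbf 1_J(b)-p)}{\sqrt{p(1-p)\,p'(1-p')}} .$$
Both $Z$ and $Z'$ have conditional mean zero. Expand them in products of the standardized indicators, as in Witsenhausen (1975). This shows that the conditional mean of $ZZ'$ is at most $|r|\,s(p)s(p')$, where $s(p)^2=\mathbb E[Z^2\mid p_1=p]$. By the symmetry between $\alpha$ and $\alpha'$,
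$$\mathbb E[ZZ']\le\mathbb E\big[|r|\,s(p_1)^2\big]. \tag{13}$$

To estimate $r$, fix the lengths and $\alpha$. The size $l$ of $J'$ is uniform on $\{1,\dots,K-1\}$, and given $l$, the set $J'$ is a uniform $l$-subset. With $q=l/K$, any real numbers $c_b$ satisfy
$$\operatorname{Var}\Big(\sum_{b\in J'}c_b\,\Big|\,l\Big)\le2q(1-q)\sum_bc_b^2 .$$
Given $l$, the numerator of $r$ therefore has mean zero and variance at most $2q(1-q)\lambda_1p(1-p)$. Similarly, $p'$ has mean $q$ and variance at most $2q(1-q)\lambda_1$. By Chebyshev's inequality, $p'(1-p')\ge q(1-q)/2$ except with probability at most $8\lambda_1/(q(1-q))$. As $|r|\le1$, the conditional mean of $r^2$ given $l$ is at most
$$4\lambda_1+\frac{8\lambda_1}{q(1-q)}.$$
Its average over $l$ is at most $C\lambda_1\log K$.

The length $\lambda_1$ is at most the largest spacing of $p_2,\dots,p_{K-1}$, so $\mathbb E[\lambda_1\mid p_1]\le C(\log K)/K$. Thus $\mathbb E\big[|r|\,\big|\,p_1\big]\le CK^{-1/2}\log K$, uniformly in $p_1$. Moreover,
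$$\|\bar Z\mathbf 1_G\|=\mathbb P(G)^{-1/2}\big\|\mathbb E[Z\mathbf 1_G\mid\mathcal B]\big\|\le2\big\|\mathbb E[Z\mid\mathcal B]\big\|+2\|Z\mathbf 1_{G^c}\|.$$
Together with (9) and (13), this gives
$$\|Y\|^2\le\varepsilon_K\|Z\|^2,\qquad\varepsilon_K=CK^{-1/2}\log K. \tag{14}$$

Combining (8), (10), (11), (12) and (14), we obtain
$$V_\varnothing^{\rm lab}(h)\le3\|Z\|^2\le6C_KD_K(h)+6\varepsilon_K\sum_{|u|<L}V_u(h).$$
Since $L\varepsilon_K\to0$, we can fix $K$ so that $6\varepsilon_K\le1/(2L)$. $\square$

### 3.3. Proof of Theorem 1

Let $T$ be a Yule tree on $[n]$. Suppose $w$ is an internal node. By Lemma 2(i), the law of the unordered tree $T^{\downarrow w}$ given $\mathcal F_w$ and $|S_{w0}|$ equals the law of $T$ given $\mathcal F_w$ alone. Jensen's inequality and Lemma 3 give
$$\sum_wV_w^{\rm size}(f)\le W(f)\le CD(f).$$

Next, condition on $\mathcal F_w$, and apply Lemma 4 on $S_w$ to
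$$f_w(z)=\mathbb E[f(T)\mid\mathcal F_w,\ \text{the subtree at $w$ is $z$}].$$
The increments of $f_w$ at $u$ are those of $f$ at $wu$. Each word has at most $L$ representations as $wu$ with $|u|<L$. Hence
$$\sum_wV_w^{\rm lab}(f)\le C\sum_w\mathbb E\,D_K(f_w)+\tfrac12\operatorname{Var}_\pi f .$$

Given $\mathcal F_w$, the subtree at $w$ is independent of the rest of the tree. By convexity, $\mathbb E\,D_K(f_w)$ can only increase if the rest of the tree is held fixed inside $D_K$ and averaged afterwards. By the branching property, the resulting sum over $w$ counts each term of $D(f)$ once for every node lying fewer than $K$ levels above the place of the interchange, including that place itself. So $\sum_w\mathbb E\,D_K(f_w)\le KD(f)$.

Adding the two estimates gives $\operatorname{Var}_\pi f\le CD(f)+\frac12\operatorname{Var}_\pi f$, which proves the upper bound.

For the lower bound, let $f$ indicate that the root separates leaves $1$ and $2$. By (Y1), its mean is $(n+1)/(3(n-1))$, so its variance is at least $2/9$. It can change only when the target is a child of the root. Thus $\mathcal E_N(f)\le C/n$. $\square$

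## 4. Mixing time of the NNI chain

The usual passage from relaxation time to mixing time loses a factor $\log(1/\min\pi)$, which here has order $n\log n$. We avoid this loss by treating shapes and labels separately. Féray and Teyssier (2026) discuss such a separation as a possible approach to Aldous's chain.

**Theorem 2.** *For the NNI chain with the Yule stationary distribution, let $d_x(t)=\|\mathbf P_N^t(x,\cdot)-\pi\|_{TV}$. There are absolute constants $c,C$ such that, as $n\to\infty$:*

*(i) $\min_xd_x(t)\to1$ if $t\le cn\log n$;*

*(ii) $\sum_x\pi(x)d_x(t)\to0$ if $t\ge Cn\log n$;*

*(iii) $\max_xd_x(t)\to0$ if $t\ge Cn\log^2n$.*

By Markov's inequality, (ii) implies convergence from every individual starting tree outside a set of vanishing Yule probability.

### 4.1. Mixing of the shape

The NNI chain commutes with relabeling. Its shape is therefore a reversible Markov chain, with holding probabilities at least $1/2$.

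**Lemma 5.** *Statements (ii) and (iii) of Theorem 2 hold for the shape chain.*

*Proof.* Put $N=n-1$. Through (Y2), a function $f$ of the shape becomes a function $F$ of the ranking of $U_1,\dots,U_N$, which is a uniform permutation. The map $f\mapsto F$ is an $L^2$ isometry.

Let $F^{ij}$ be $F$ with $U_i$ and $U_j$ exchanged. Given the other coordinates, $F$ and $F^{ij}$ have the same mean and variance. By the Efron–Stein inequality,
$$\mathbb E(F-F^{ij})^2\le2\,\mathbb E\big(F(U)-F(U^i)\big)^2+2\,\mathbb E\big(F(U)-F(U^j)\big)^2 .$$
The random transposition chain exchanges two independent uniform coordinates. By Lemmas 2(ii) and 3, its Dirichlet form satisfies
$$\mathcal E_{RT}(F)=N^{-2}\sum_{i<j}\mathbb E(F-F^{ij})^2\le\frac{4W(f)}N\le C\mathcal E_N(f). \tag{15}$$

Lee and Yau (1998) proved that $\operatorname{Ent}(F^2)\le CN\log N\,\mathcal E_{RT}(F)$, where $\operatorname{Ent}(F^2)=\mathbb E[F^2\log(F^2/\mathbb EF^2)]$. So the shape chain satisfies $\operatorname{Ent}(f^2)\le\Lambda\mathcal E_N(f)$ with $\Lambda=Cn\log n$. A lazy reversible chain with this inequality is within $\epsilon$ of stationarity, from any start, after
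$$C\Lambda\big(\log\log(1/\pi_*)+\log(1/\epsilon)\big)$$
steps, where $\pi_*$ is its smallest stationary probability (Diaconis and Saloff-Coste, 1996). Here $\pi_*\ge1/N!$. Taking $\epsilon=1/n$ proves (iii).

Let $1=\beta_0\ge\beta_1\ge\cdots$ be the eigenvalues of random transpositions, and let $1=\bar\beta_0\ge\bar\beta_1\ge\cdots\ge0$ be those of the shape chain. By (15) and the min–max principle, $1-\bar\beta_i\ge c(1-\beta_i)$. Diaconis and Shahshahani (1981) showed that $\sum_{i\ge1}\beta_i^{2k}\to0$ for $k=\lceil N\log N\rceil$. Since $e^{-2(1-\beta)}\le\beta$ on $[1/2,1]$, for $ct\ge2k$ we have
$$\sum_{i\ge1}\bar\beta_i^{2t}\le\sum_{i\ge1}e^{-2ct(1-\beta_i)}\le\sum_{i\ge1}\beta_i^{2k}+N!\,e^{-ct}\to0 .$$
The left side is the chi-square distance at time $t$, averaged over a stationary starting shape. This proves (ii). $\square$

### 4.2. Mixing of the labels

We regard the labels as cards that the moving tree shuffles. The strategy comes from work on the Thorp shuffle. One first studies a card conditionally on the paths of other cards, as in Morris et al. (2009). One then passes from most of the deck to the whole deck by Fourier analysis, as in OpenAI (2026a, 2026b). The next lemma is a version of that second step. We claim no novelty for it and include a proof for completeness.

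Call a distribution on the symmetric group $\mathfrak S_n$ *$\epsilon$-good* if it has two properties. First, its sign is unbiased. Second, $[n]$ has a partition $B_1,\dots,B_6$ such that the restriction of the permutation to each $[n]\setminus B_j$ is within $\epsilon$ of a uniform injection in total variation.

**Lemma 6.** *If $\epsilon\to0$ as $n\to\infty$, then the total variation distance from uniform of a product of eight independent permutations with $\epsilon$-good distributions tends to zero, uniformly over those distributions.*

*Proof.* Write $d_\rho$ for the dimension of an irreducible representation $\rho$ of $\mathfrak S_n$. We use the estimate $\sum_\rho d_\rho^{-s}=2+O(n^{-s})$, valid for fixed $s>0$ (Liebeck and Shalev, 2004).

Let $\mu$ be $\epsilon$-good, and let $H_j$ be the group of permutations of $B_j$. For each $j$, discard the cosets $\sigma H_j$ whose mass is more than twice their uniform mass. This removes at most $2\epsilon$ for each $j$, and leaves a measure $\mu'$ of mass at least $1-12\epsilon$.

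Let $\rho$ be unitary and irreducible, of dimension $d$. Its restriction to $H_1\times\dots\times H_6$ is a sum of tensor products of irreducible representations. In each summand, some factor has dimension at most $d^{1/6}$. So any unit vector is an orthogonal sum $v_1+\dots+v_6$, where $v_j$ involves only irreducible representations $\eta$ of $H_j$ with $d_\eta\le d^{1/6}$. The span $E_j$ of $\rho(H_j)v_j$ then satisfies
$$\dim E_j\le\sum_{d_\eta\le d^{1/6}}d_\eta^2\le d^{1/2}\sum_\eta d_\eta^{-1}\le Cd^{1/2}.$$

Let $\Pi_j$ be the orthogonal projection onto $E_j$, and let $w$ be a unit vector. Then
$$|\langle w,\rho(\sigma)v_j\rangle|^2\le\|\Pi_j\rho(\sigma)^{-1}w\|^2.$$
The right side is constant on each coset $\sigma H_j$. By Schur's lemma its uniform average is $\dim E_j/d$, so its $\mu'$-integral is at most $Cd^{-1/2}$. Summing over $j$ shows that $\sum_\sigma\mu'(\sigma)\rho(\sigma)$ has operator norm at most $Cd^{-1/4}$. For the sign representation, the corresponding bound is $12\epsilon$.

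The convolution of the eight truncated measures has mass at least $1-96\epsilon$. By Plancherel's formula, its squared $L^1$ distance from the constant measure of the same mass is at most
$$(12\epsilon)^{16}+C\sum_{d_\rho>1}d_\rho^2\,d_\rho^{-4}\to0. \qquad\square$$

**Lemma 7.** *Suppose that the initial tree has the stationary shape distribution, and that its labeling is arbitrary. After $Cn\log n$ steps, the NNI chain is within $o(1)$ of $\pi$ in total variation, uniformly over such initial laws.*

*Proof.* Call a step a *collision* if the target's sibling and both of its children are leaves. The proposed interchange then preserves $\pi$ and is always accepted. So a collision transposes the labels of two leaves according to a fair coin.

Let $X_t$ follow the NNI rule, except that it stays put at collisions. It is reversible with respect to $\pi$. Place one card on each leaf of $X_t$, and at each collision exchange the two cards according to an independent fair coin. The tree labeled by the cards is then the NNI chain.

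Take $X_0$ to be a uniform relabeling of the initial tree, with the cards carrying the original labels. Then $X_t$ has law $\pi$ for all $t$. Let $\omega$ record the initial placement, the path of $X$, and all choices of targets and children, but not the collision coins.

We run eight rounds of $t=\lceil Cn\log n\rceil$ steps. Given $\omega$, the permutations performed in these rounds are independent. It suffices to show that each has an $n^{-1/2}$-good conditional law with probability $1-o(1)$. Lemma 6 then makes the final placement of the cards nearly uniform given $\omega$, as required.

*Step 1: reduction to two copies of a card.* Consider one round, and name each card by its position at the start of the round. List the cards in an independent uniform order. Fix $k\ge n/7$ and call the last $k$ cards *free*. Let $\Phi_t$ be the set of their positions.

Let $p$ be the conditional law of the final position of the first free card, given $\omega$, the list, and the paths of all non-free cards. This conditioning leaves the coins at collisions between two free cards independent and fair. If $z_t,z_t'$ are two conditionally independent copies of the path of this card, then
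$$\mathbb E\sum_zp(z)^2=\mathbb P(z_t=z_t').$$

The process $(X_t,\Phi_t,z_t,z_t')$ is a Markov chain. At a collision of two leaves in $\Phi$, the transposition is applied to $z$ and to $z'$ according to separate fair coins. At any other collision, a single coin decides whether it is applied to all of $\Phi,z,z'$. This chain holds with probability at least $1/4$. It is reversible with respect to the law $\nu$ under which $X$ has law $\pi$, the set $\Phi$ is an independent uniform $k$-set, and $z,z'$ are independent and uniform in $\Phi$. Its initial law is $\nu$ conditioned on the event $\{z=z'\}$, which has probability $1/k$.

*Step 2: a spectral gap for the two copies.* Let $\mathcal E'$ be the Dirichlet form of this chain. We claim that
$$\operatorname{Var}_\nu\varphi\le Cn\,\mathcal E'(\varphi) \tag{16}$$
for every $\varphi$ that is invariant under simultaneous relabeling of $X,\Phi,z,z'$. Put
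$$f(x)=\varphi(x,[k],1,2),\qquad f_0(x)=\varphi(x,[k],1,1),\qquad\gamma=\mathbb E_\pi f-\mathbb E_\pi f_0.$$
Conditioning on whether $z=z'$ gives
$$\operatorname{Var}_\nu\varphi\le\operatorname{Var}_\pi f+k^{-1}\operatorname{Var}_\pi f_0+k^{-1}\gamma^2. \tag{17}$$

Let $\kappa_i(x)$ be the probability that a step from $x$ is a collision of leaves $1$ and $i$. At any collision, the transposition is applied to all of $\Phi,z,z'$ with probability at least $1/4$. By invariance, this has the same effect on $\varphi$ as applying it to $X$, which the NNI chain does with probability $1/2$. Also, a collision of $1$ with $i\in\{2,\dots,k\}$ sends $(z,z')=(1,1)$ to $(1,i)$ with probability $1/4$. Therefore
$$\mathcal E'(\varphi)\ge\frac{k-1}{2k}\mathcal E_N(f)+\frac1{2k}\mathcal E_N(f_0)+\frac{k-1}{4k}\mathbb E_\pi\big[\kappa_2(f-f_0)^2\big]. \tag{18}$$

Leaf $1$ lies in at most one cluster of size $3$, so $\sum_i\kappa_i\le1/(n-2)$. By (2), the expected number of such clusters is $n/6$, so symmetry gives $\mathbb E_\pi\kappa_2\ge1/(3n^2)$. Write
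$$\gamma=(\mathbb E_\pi f-f)+(f-f_0)+(f_0-\mathbb E_\pi f_0),$$
then square, multiply by $\kappa_2$, and take expectations. In the last term we may replace $\kappa_2$ by the average of $\kappa_2,\dots,\kappa_k$, because $f_0$ is invariant under permutations of $\{2,\dots,k\}$. This yields
$$\frac{\gamma^2}{9n^2}\le\frac{\operatorname{Var}_\pi f}{n-2}+\mathbb E_\pi\big[\kappa_2(f-f_0)^2\big]+\frac{\operatorname{Var}_\pi f_0}{(k-1)(n-2)}.$$
Since $k\ge n/7$, the right side of (17) is at most
$$C\Big(\operatorname{Var}_\pi f+k^{-1}\operatorname{Var}_\pi f_0+n\,\mathbb E_\pi\big[\kappa_2(f-f_0)^2\big]\Big).$$
Theorem 1 and (18) now give (16).

*Step 3: each round is good.* The transition operator preserves the space of invariant functions, and its eigenvalues are at least $-1/2$. Apply (16) and the spectral theorem to the indicator of $\{z=z'\}$. We get
$$\mathbb P(z_t=z_t')\le1/k+e^{-ct/n}.$$
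The relative entropy of $p$ from the uniform law on $\Phi_t$ is at most $k\sum_zp(z)^2-1$. Its mean is therefore at most $ne^{-ct/n}$. By convexity, the same bound holds if we condition on only the final positions of the non-free cards, in place of their paths.

Let $B$ be a uniform set of cards of any fixed size at least $n/7$. Apply the chain rule for relative entropy to the cards outside $B$, taken in random order. Given $\omega$ and $B$, their final positions have mean relative entropy at most $n^2e^{-ct/n}$ from a uniform injection. Choose the constant in $t$ so that this is at most $n^{-2}$. By Pinsker's inequality, the mean total variation distance is at most $1/n$.

Apply this to each part of a uniform partition into six nearly equal parts. By Markov's inequality, with probability at least $1-6n^{-1/2}$ the record $\omega$ admits a partition for which all six distances are at most $n^{-1/2}$. Such a round must contain a collision, so the sign of its permutation is unbiased. Its conditional law is thus $n^{-1/2}$-good. $\square$

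### 4.3. Proof of Theorem 2

If the shape of a random tree is within $\epsilon$ of stationarity, then the tree is within $\epsilon$ of one whose shape is exactly stationary. Parts (ii) and (iii) therefore follow from Lemmas 5 and 7.

For (i), at most $C^{n+t}$ trees lie within $t$ interchanges of a given tree (Sleator et al., 1992; Li et al., 1996). This count for unrooted trees applies here after attaching an extra leaf to the root. By (1), each tree has probability at most $2^{n-1}/n!$. For $t\le cn\log n$ with $c$ small, the trees reachable in $t$ steps thus have total probability $o(1)$. $\square$

## 5. Relaxation time of the SPR chain

**Theorem 3.** *For the SPR chain of Section 2, with uniform proposals and the Yule stationary distribution,*
$$\frac{cn^2}{\log n}\le\tau_{\rm rel}(\mathbf P_S)\le Cn^2 .$$

*Proof.* Two trees that differ by an interchange yield a common forest. Lemma 1 gives $\mathcal E_S(f)\ge D(f)/(2n-2)^2$, so the upper bound follows from Theorem 1.

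For the lower bound, let $f(x)$ be the proportion of four-leaf subsets on which $x$ induces a tree with two cherries. This is the rooted quartet index of Coronado et al. (2019), up to normalization. A four-leaf Yule tree has two cherries with probability $1/3$. Hence, given that the left part at the root has size $pn$, the mean of $f$ is
$$6p^2(1-p)^2+\tfrac13\big(p^4+(1-p)^4\big)+O(1/n).$$
This polynomial is not constant and $p$ is asymptotically uniform, so $\operatorname{Var}_\pi f\ge c$.

Suppose $x$ and $y$ both yield $F=\{A,B\}$. They induce the same tree on the leaves of $A$, and likewise on the leaves of $B$. Therefore
$$|f(x)-f(y)|\le4\min\{|A|,|B|\}/n. \tag{19}$$

Each tree $x$ that yields $F$ is formed by attaching one tree of $F$ above a node $w$ of the other. Let $g_F(x)$ be the size in $F$ of the parent of $w$. For the single tree that joins the two roots, put $g_F=\infty$. The forests with $g_F(x)<\infty$ correspond to deleting the edge above a node $v$ of $x$ of depth at least $2$. If $q$ is the grandparent of $v$, then $g_F(x)$ equals $g_v:=n_q-n_v$.

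For each $F$, assign every pair of distinct trees yielding $F$ to a member with the smaller value of $g_F$. Let $M_x(g)$ be the number of nodes of $x$ of size at least $g$. The forest $F$ has no more such nodes than $x$ does, so at most $2M_x(g_v)$ pairs are assigned to $(x,v)$. By Lemma 1(ii) and (19),
$$\mathcal E_S(f)\le\frac C{n^4}\,\mathbb E\sum_{v:\,{\rm depth}(v)\ge2}n_v^2\,M_T(g_v), \tag{20}$$
where $T$ is a Yule tree.

Condition on the sizes along the path from the root to $v$. The subtree at $v$ and the subtrees hanging off this path are Yule trees with $n$ leaves in total. By (2), the conditional mean of $M_T(g_v)$ is at most ${\rm depth}(v)+2n/g_v$. We bound the two contributions separately.

By (Y1), the sum of $n_v^2$ over the nodes of depth $j$ has mean at most $(2/3)^jn^2$. So $\mathbb E\sum_vn_v^2\,{\rm depth}(v)\le Cn^2$.

Given that a node $q$ has size $m$, its expected number of grandchildren of size $i$ is
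$$\sum_{j=i+1}^{m-1}\frac2{m-1}\cdot\frac2{j-1}\le\frac{4(m-i)}{(m-1)\,i}.$$
The sum of $n_v^2/g_v$ over its grandchildren therefore has mean at most $\sum_{i\le m-2}4i/(m-1)\le2m$. Using (2) again,
$$\mathbb E\sum_v\frac{n_v^2}{g_v}\le2\,\mathbb E\sum_qn_q\le Cn\log n .$$

Substituting both bounds into (20) gives $\mathcal E_S(f)\le C(\log n)/n^2$, which completes the proof. $\square$

The worst-case time to reach total variation distance $1/4$ is at least $(\tau_{\rm rel}-1)\log2$ (Levin and Peres, 2017, Chapter 12). Hence the SPR chain also needs at least order $n^2/\log n$ steps to mix from its worst starting tree.

## 6. Discussion

Under the Yule distribution, nearest neighbor interchanges converge as fast as their locality allows, apart from at most one logarithmic factor for exceptional starting trees. The geometry of a Yule tree suggests why. Sizes typically fall by a constant factor from one generation to the next, so a single interchange near the root relocates a positive fraction of the leaves. A uniform SPR proposal usually sends a large subtree to an edge near the leaves, where the prior rejects it.

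Dirichlet forms add. Consequently, any mixture of moves reversible for the Yule distribution has relaxation time $O(n)$, provided that it makes an NNI step with a fixed positive probability. Theorem 3 concerns uniform regrafting only, and does not apply to proposals that favor nearby or probable attachment points.

Our results describe the prior on topologies, and sequence data can create bottlenecks that the prior does not have. Two logarithmic gaps also remain. We expect the worst-case NNI mixing time to have order $n\log n$, and Lemma 7 reduces this question to the shape chain. We have not determined where the SPR relaxation time lies between $n^2/\log n$ and $n^2$. Finally, the beta-splitting family of Aldous (1996) interpolates between the Yule and uniform distributions, and it would be interesting to know for which parameters NNI has linear relaxation time.
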